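# The Sufficient-Descent Scale Accelerates the Stochastic Conjugate Gradient Method for Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic scaled conjugate gradient (SCG) method of Sato, Izumi, and Iiduka multiplies the current gradient by a prescribed scale. Deterministic SCG methods instead compute the scale from a sufficient-descent identity. We ask what this classical scale does with single-sample gradients. First, although it depends on the sample, it causes no bias, and the method finds stationary points of nonconvex losses. Second, it accelerates training. For a nonlinear model with a stable Jacobian, $T$ samples, and kernel condition parameter $\kappa$, the method needs $O(T\sqrt\kappa\log(1/\epsilon))$ steps on the squared loss. This order is optimal, whereas a constant scale gives only the $T\kappa$ rate of stochastic gradient descent. For a class of nonconvex sample losses, $O(T\kappa^{2/3}\log(1/\epsilon))$ steps suffice. The squared-loss result covers two-layer ReLU networks at a width used in standard analyses of gradient descent.

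## 1 Introduction

Momentum accelerates gradient descent on quadratic problems, but the gain can disappear when each step uses one sample (Kidambi et al., 2018). Specially designed single-sample methods recover it for linear least squares (Lee and Sidford, 2013; Liu and Wright, 2016; Jain et al., 2018). For wide ReLU networks, Wang et al. (2021) proved acceleration using full gradients and additional width.

Table 1 compares these results with ours. There are $T$ samples, and $J_0$ is the Jacobian of the $T$ model outputs at initialization. Its rows have norms comparable to one, and $1/\kappa$ is the smallest eigenvalue of $J_0J_0^\top$. The norm $\|J_0\|$ can be as large as $\sqrt T$.

**Table 1.** Single-sample gradient evaluations for the squared loss, with logarithms omitted.

| Method | Batch size | Model | Cost |
|---|---|---|---|
| SGD (Strohmer and Vershynin, 2009) | 1 | linear | $O(T\kappa)$ |
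| SCG, constant scale (Proposition 2) | 1 | linear | $\Omega(T\kappa)$ |
| Heavy ball (Wang et al., 2021) | $T$ | wide ReLU network | $O(T\lVert J_0\rVert\sqrt\kappa)$ |
| Accelerated Kaczmarz (Liu and Wright, 2016) | 1 | linear | $O(T\sqrt\kappa)$ |
| SCG, sufficient-descent scale (Theorem 2) | 1 | nonlinear, stable Jacobian | $O(T\sqrt\kappa)$ |

### 1.1 Motivation

#### 1.1.1 The scale in the SCG direction

Sato et al. (2024) replace a stochastic gradient $g_n$ by

$$G_n=(1+\gamma_n)g_n-\delta_nG_{n-1},\tag{1}$$

where $\gamma_n\ge0$ and $\delta_n\in[0,1/2]$ are prescribed. They introduce $\gamma_n$ in order to speed up training. However, if $G_{-1}=0$, a constant $\gamma$ just multiplies every $G_n$ by $1+\gamma$. It therefore rescales the learning rate, and it cancels in an Adam-type quotient with zero initial buffers.

In the deterministic methods of Zhang et al. (2006) and Cheng (2007), which they cite, the scale is instead the number that makes $\langle G_n,g_n\rangle=\|g_n\|^2$:

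$$\gamma_n=\delta_n\frac{\langle g_n,G_{n-1}\rangle}{\|g_n\|^2}.\tag{2}$$

Our question is what (2) does when $g_n$ is the gradient of one sample. It has two parts.

1. The scale is correlated with the sample that it multiplies. Does this bias the method?
2. Does this scale provide the acceleration for which $\gamma_n$ was introduced?

We use a constant $\delta_n=-b$ and allow both signs of $b$ and $\gamma_n$. Classical conjugate gradient methods have $b>0$, while Sato et al. have $b\in[-1/2,0]$. Let $\Pi_n$ be the orthogonal projection onto the line through $g_n$; Section 2.2 covers $g_n=0$. Equations (1) and (2) give the following method.

> **Algorithm 1** (SCG with the sufficient-descent scale)
>
> **Require:** $x_0\in\mathbb R^d$, learning rates $\alpha_n>0$, and $b\in(-1,1)$. Set $G_{-1}=0$.
>
> For $n=0,1,\dots$:
> 1. Draw $i_n$ uniformly from $\{1,\dots,T\}$, independently of the past, and set $g_n=\nabla f_{i_n}(x_n)$.
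> 2. Set $G_n=g_n+b(I-\Pi_n)G_{n-1}$.
> 3. Set $x_{n+1}=x_n-\alpha_nG_n$.

This uses the same memory as SGD with momentum and two more inner products per step.

### 1.2 Contribution

Theorem 1 answers the first part. For every $b\in(-1,1)$, the stationarity error is $O(1/N)+O(\alpha)$. The correlation in (2) acts as a positive-definite preconditioner and creates no error floor.

Theorem 2, our main result, answers the second part. It gives the accelerated rate at batch size one for nonlinear, possibly nonsmooth models. The Jacobian may vary by a constant fraction of its smallest singular value, which is the order of variation allowed in standard analyses of unaccelerated methods. The theorem also gives a polynomial speedup for sample losses that are far from convex.

Proposition 1 shows that no choice of scalar coefficients improves the order of the squared-loss bound. Proposition 2 shows that constant coefficients cannot attain it, even with the additional momentum step of Sato et al.

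### 1.3 Related work

The closest method is SPRING (Goldshlager et al., 2024), which combines subsampled natural-gradient steps with projected momentum. For the squared loss and Jacobian rows of norm one, its undamped single-sample version coincides with Algorithm 1. Goldshlager et al. (2025) identify SPRING with accelerated sketch-and-project. The case of Theorem 2 with a linear model, unit rows, and squared loss is therefore essentially known. Our contribution is to handle changing Jacobians, unequal rows, and nonconvex losses. Ollivier (2017) earlier obtained a natural gradient by damping a velocity along sampled gradients.

Nested algorithms offer other routes to fast training. Examples are accelerated variance reduction for convex sums (Allen-Zhu, 2018) and Gauss–Newton methods with inner linear solvers (van den Brand et al., 2021). Algorithm 1 has no inner loop, full gradient, or table of past samples. We know of no earlier $T\sqrt\kappa$ guarantee for such a method on nonlinear networks.

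Jacobian stability is used as in Oymak and Soltanolkotabi (2019) and Zhang et al. (2019). The proof of Theorem 1 uses a standard corrector from stochastic approximation (Benveniste et al., 1990). The splitting used for Theorem 2 is related to the bias–variance decomposition for least squares (Jain et al., 2018). Proposition 1 uses the usual chain construction (see Lan and Zhou, 2018). Proposition 2 extends the phenomenon found by Kidambi et al. (2018) to direction (1).

Section 2 gives the setting, Section 3 states the results, and Section 4 treats ReLU networks. Section 5 concludes. All proofs are in Appendix A.

## 2 Mathematical Preliminaries

### 2.1 Notation and definitions

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_A^2=\langle v,Av\rangle$. The vectors $e_i$ form the standard basis. Conditional expectation given $i_0,\dots,i_{n-1}$ is denoted by $\mathbb E_n$. A sequence is *predictable* if its $n$th term is determined by these indices.

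### 2.2 Mathematical modeling and assumptions

The training loss is

$$f(x)=\frac1T\sum_{i=1}^Tf_i(x),\qquad f_i(x)=\ell_i(r_i(x)),$$

where $r_i$ is a scalar residual or margin. Let $r=(r_i)_i$ and $a_i=\nabla r_i$, and let $J(x)$ have rows $a_i(x)^\top$. For a ReLU network, $a_i$ is the vector returned by backpropagation, and $\nabla f_i$ means $\ell_i'(r_i)a_i$.

Let $P_i(x)$ be the orthogonal projection onto the span of $a_i(x)$. In Algorithm 1 we take $\Pi_n=P_{i_n}(x_n)$, which agrees with (2) whenever $g_n\ne0$. Define

$$Q(x)=\frac1T\sum_{i=1}^TP_i(x),\qquad M(x)=(1-b)I+bQ(x).$$

The eigenvalues of $M(x)$ lie in $[m_b,2]$, where $m_b=\min\{1,1-b\}$.

**Assumption 2.1.**

- **(A1)** The functions $\ell_i$ and $r_i$ are differentiable, $f\ge f^\star$, $\nabla f$ is $L_f$-Lipschitz, and $\|\nabla f_i\|\le B$.
- **(A2)** $Q$ is $L_Q$-Lipschitz.

Condition (A2) holds if the $a_i$ are Lipschitz and bounded away from zero. A trainable output bias gives $\|a_i\|\ge1$. This includes multiclass cross-entropy: for logits $o_j$ and label $y$, take $r_i=o_y-\log\sum_{j\ne y}e^{o_j}$ and $\ell_i(t)=\log(1+e^{-t})$.

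### 2.3 Nonconvex optimization problems

**Problem 2.1.** Under Assumption 2.1, find a point at which $\|\nabla f\|$ is small.

**Problem 2.2.** For an overparameterized model with minimum loss zero, find $x$ with $f(x)\le\epsilon f(x_0)$.

For Problem 2.2, put $J_0=J(x_0)$. We call the model *$(\tau,R)$-stable* if all $x,x'$ in the closed ball of radius $R$ about $x_0$ satisfy

$$\|J(x)-J_0\|\le\tau,\qquad \|r(x)-r(x')-J_0(x-x')\|\le\tau\|x-x'\|.$$

For continuously differentiable models, the first inequality implies the second.

## 3 Convergence Analyses of Algorithm 1

### 3.1 Outline of our results

The new sample is independent of $G_{n-1}$. Hence, if the position were held at $x$, the mean of $G_n$ would converge to $M(x)^{-1}\nabla f(x)$. This is a damped natural gradient for the normalized empirical Fisher matrix $Q(x)$. It vanishes exactly at stationary points, which explains Theorem 1.

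For Theorem 2, we view $(r(x_n),G_{n-1})$ as a damped oscillator. A direct energy estimate fails, because sampling noise adds energy at relative rate $\alpha$, much faster than the desired contraction. We therefore split off the response of a fixed linear oscillator to this noise. Summed once in time, that response solves the same oscillator equation, with the noise now entering the residual equation. One Lyapunov inequality then controls both the noise response and the nonlinear remainder. No derivative of the Jacobian is needed.

### 3.2 Our detailed results

**Theorem 1.** *Suppose that Assumption 2.1 holds, $b\in(-1,1)$, and $(\alpha_n)$ is nonincreasing. Then*

$$\sum_{n=0}^{N-1}\alpha_n\,\mathbb E\|\nabla f(x_n)\|^2_{M(x_n)^{-1}}\le f(x_0)-f^\star+C_1\alpha_0+C_2\sum_{n=0}^{N-1}\alpha_n^2,$$

*where*

$$C_1=\frac{B^2}{m_b\sqrt{1-b^2}},\qquad C_2=\Big(\frac{2L_f}{m_b}+\frac{BL_Q}{m_b^2}\Big)\frac{B^2}{1-b^2}.$$

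Since $M\preceq2I$, a constant learning rate gives

$$\frac1N\sum_{n<N}\mathbb E\|\nabla f(x_n)\|^2\le\frac{2(f(x_0)-f^\star)}{\alpha N}+\frac{2C_1}{N}+2C_2\alpha.$$

This is $O(N^{-1/2})$ for $\alpha=N^{-1/2}$. Diminishing rates with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$ give $\liminf_n\mathbb E\|\nabla f(x_n)\|^2=0$. In neither case does $b$ have to tend to zero.

For acceleration, we replace Assumption 2.1 by the following.

**Assumption 3.1.**

- **(A3)** For some $0<\mu\le1\le L$, each $\ell_i$ satisfies $\ell_i(0)=0$ and $t\ell_i'(t)\ge\mu t^2$, and $\ell_i'$ is $L$-Lipschitz.
- **(A4)** The rows of $J_0$ are linearly independent and have norms in $[\rho,1]$, where $\rho>0$.

Put $\kappa=1/\lambda_{\min}(J_0J_0^\top)$. Let $\omega\le L+1$ be the largest Lipschitz constant of the functions $\ell_i'(t)-t$. The squared loss $t^2/2$ has $\omega=0$. Condition (A3) also allows nonconvex losses such as $t^2+3\sin^2t$.

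**Theorem 2.** *Under Assumption 3.1, there are positive constants $c_0,\nu,C$, depending only on $\mu,L,\rho$, with the following property. Let $p\in(0,1)$ and $0<\sigma\le\min\{\kappa^{-1/2},c_0\}$. Suppose that the model is $(c_0\sigma,R)$-stable with $R=C\|r(x_0)\|/(\sigma\sqrt p)$. Set*

$$c=c_0\min\{1,(\sigma/\omega^2)^{2/3}\},\qquad \alpha_n=\alpha=\frac cT,\qquad \lambda=\frac{\sigma\sqrt c}{T},\qquad b=1-\lambda,\tag{3}$$

*where $c=c_0$ if $\omega=0$. Then, with probability at least $1-p$, the iterates converge to a global minimizer along a path of length at most $R$, and*

$$\sum_{n=0}^\infty(1+\nu\lambda)^nf(x_n)\le\frac{C}{p\lambda}f(x_0).\tag{4}$$

*For a linear model, the expectation of the left side is at most $Cf(x_0)/\lambda$.*

Take $\sigma=\min\{\kappa^{-1/2},c_0\}$. Inequality (4) implies $\min_{n\le N}f(x_n)\le\epsilon f(x_0)$ for

$$N=O\Big(T\big(\sqrt\kappa+(\omega\kappa)^{2/3}\big)\log\frac2{p\epsilon}\Big).$$

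If $\epsilon$ is replaced by $\lambda\epsilon$ inside the logarithm, the same accuracy holds for every $n\ge N$.

The next result applies to every method that starts with zero vectors and forms new vectors as linear combinations of $g_n$, earlier vectors, and their images under $\Pi_n$. Sampling is as in Algorithm 1, and the scalar coefficients may depend on the entire history.

**Proposition 1.** *For $\sigma\in(0,1/4]$ and $T\ge2$, there is a linear model with squared loss, $\rho=1/\sqrt2$, and $\kappa\le\sigma^{-2}$ with the following property. For every such method and every $1\le N<T^2/2$, with probability at least $1/2$,*

$$\min_{n\le N}f(x_n)\ge\sigma e^{-8\sigma N/T}f(x_0).$$

Thus, for $\epsilon\le\sigma^2$, the order $T\sigma^{-1}\log(1/\epsilon)$ is optimal as long as it is below the order $T^2$.

Finally, consider the method of Sato et al. with constant parameters, identity preconditioner, and no bias correction:

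$$G_n=(1+\gamma)g_n-\delta G_{n-1},\quad m_n=\beta m_{n-1}+(1-\beta)G_n,\quad x_{n+1}=x_n-\alpha m_n,\tag{5}$$

where $G_{-1}=m_{-1}=0$.

**Proposition 2.** *For $T\ge4$ and $\kappa\ge1$, there is a linear model with squared loss, unit rows, and parameter $\kappa$, together with an initial point, such that (5) satisfies*

$$\limsup_{n\to\infty}\big(\mathbb Ef(x_n)\big)^{1/n}\ge1-\frac{192}{T\kappa}$$

*for all $\alpha>0$, $\beta\in[0,1)$, $\gamma\ge0$, and $\delta\in[0,1/2]$.*

Deleting the projection from Algorithm 1 with $b\ge0$ gives (5) with $\delta=0$ and $\beta=b$, up to a rescaling of $\alpha$. The acceleration in Theorem 2 is therefore due to the scale (2).

## 4 Application to ReLU Networks

We use the setting of Du et al. (2019). The inputs $\zeta_i$ are unit vectors, the labels satisfy $|y_i|\le1$, the loss is squared, and

$$r_i(x)=\frac1{\sqrt m}\sum_{k=1}^m s_k\max\{\langle w_k,\zeta_i\rangle,0\}-y_i,\qquad x=(w_1,\dots,w_m).$$

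The $s_k$ are independent uniform signs and are not trained. The initial weights $w_k^0$ are independent standard Gaussian vectors. Let $\Lambda$ be the smallest eigenvalue of $K=\mathbb E[J_0J_0^\top]$, and assume $\Lambda>0$.

**Proposition 3.** *Let $p\in(0,1/4)$. If $m\ge C'T^4/(p\Lambda)^4$ for a sufficiently large absolute constant $C'$, then Algorithm 1, with (3) and $\sigma=\min\{\sqrt{\Lambda/2},c_0\}$, reaches $f(x_n)\le\epsilon f(x_0)$ within*

$$O\big(T\Lambda^{-1/2}\log(2/(p\epsilon))\big)$$

*steps with probability at least $1-4p$.*

For fixed $p$, this width has the order $T^4/\Lambda^4$ used by Song and Yang (2019) for gradient descent on general data. The full-batch theorem of Wang et al. (2021) requires an additional factor $(\|K\|/\Lambda)^2$ in width, and its gradient count is larger by a factor of order $\sqrt{\|K\|}$.

## 5 Conclusion

With single-sample gradients, the classical SCG scale introduces no bias and acts as a full-matrix preconditioner in linear memory. It gives the optimal accelerated rate for nonlinear least squares with a stable Jacobian, which no constant scale achieves.

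We do not know whether the exponent $2/3$ for nonquadratic losses is sharp. Theorem 2 needs a lower bound on the smallest kernel eigenvalue to set $b$. It does not cover larger batches, cross-entropy, or Adam-type preconditioners.

## Appendix A

Except in Lemma 1, Sections A.1 and A.2 use Assumption 3.1 and the parameters (3). We abbreviate

$$J=J_0,\qquad W=b\,\mathrm{diag}\big(\|a_i(x_0)\|^{-2}\big),\qquad M=M(x_0)=\lambda I+J^\top WJ/T.$$

The matrix $J^+=J^\top(JJ^\top)^{-1}$ satisfies $JJ^+=I$ and $\|J^+\|\le1/\sigma$, and $J^+J$ is an orthogonal projection. Put

$$\theta=\frac{\mu\rho^4}{12},\qquad \nu=\frac{\theta\mu}{8L},\qquad q=1+\nu\lambda.$$

We require $c_0\le\min\{\nu,(L+1)^{-4}\}$ and will decrease it once more in Section A.2. From (3) and $\sigma\le c_0$,

$$\sigma^2\le c\le c_0,\qquad \lambda\le\alpha\le\frac1{4L},\qquad \alpha\sigma=\lambda\sqrt c,\qquad \alpha c\,\omega^2\le c_0\lambda.\tag{6}$$

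Also, $\frac12I\preceq W\preceq\rho^{-2}I$ and $\lambda I\preceq M\preceq I$. The letter $C$ denotes constants that depend only on $\mu,L,\rho$, and in particular not on $c_0$.

### A.1 Lemmas

**Lemma 1.** *Algorithm 1 satisfies*

$$\|G_n\|^2=\|g_n\|^2+b^2\|G_{n-1}\|^2-b^2\|\Pi_nG_{n-1}\|^2,\tag{7}$$

$$\mathbb E_nG_n=\nabla f(x_n)+(I-M(x_n))G_{n-1}.\tag{8}$$

*Proof.* The two terms in step 2 are orthogonal, which gives (7). Since $\mathbb E_n\Pi_n=Q(x_n)$ and $b(I-Q)=I-M$, we obtain (8). ∎

Let $U(u)=\sum_i\ell_i(u_i)$. For $u\in\mathbb R^T$ and $v\in\mathbb R^d$, define

$$|(u,v)|^2=\|u\|^2+c\|v\|^2,\qquad V(u,v)=U(u)+\frac c2\|v\|^2-\theta\sigma\sqrt c\,\langle J^+u,v\rangle.$$

Condition (A3) gives $\frac\mu2\|u\|^2\le U(u)\le\frac L2\|u\|^2$. The last term of $V$ is at most $\frac\theta2|(u,v)|^2$ in absolute value. Hence

$$\frac\mu4|(u,v)|^2\le V(u,v)\le L|(u,v)|^2.\tag{9}$$

**Lemma 2.** *For any $u,w\in\mathbb R^T$ and $v\in\mathbb R^d$, let*

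$$v^+=(I-M)v+\frac1TJ^\top(\nabla U(u)+w),\qquad u^+=u-\alpha Jv^+.$$

*Then*

$$V(u^+,v^+)\le(1-4\nu\lambda)V(u,v)-\frac\alpha8\|Jv\|^2+3\alpha\|w\|^2.$$

*Proof.* Take the inner product of the definition of $v^+$ with $cv^+$. Since $I-M\succeq0$, we have $2\langle v^+,(I-M)v\rangle\le\|v^+\|_{I-M}^2+\|v\|_{I-M}^2$. Therefore

$$\frac c2\|v^+\|^2-\frac c2\|v\|^2\le-\frac c2\big(\|v\|_M^2+\|v^+\|_M^2\big)+\alpha\langle Jv^+,\nabla U(u)+w\rangle.$$

Smoothness and $L\alpha\le1/4$ give

$$U(u^+)-U(u)\le-\alpha\langle\nabla U(u),Jv^+\rangle+\frac\alpha8\|Jv^+\|^2.$$

Add these inequalities. Use $c\|y\|_M^2\ge c\lambda\|y\|^2+\frac\alpha2\|Jy\|^2$ for $y=v,v^+$, and $\langle Jv^+,w\rangle\le\frac18\|Jv^+\|^2+2\|w\|^2$. The increase of $U(u)+\frac c2\|v\|^2$ is then at most

$$-\frac{c\lambda}2\big(\|v\|^2+\|v^+\|^2\big)-\frac\alpha4\|Jv\|^2+2\alpha\|w\|^2.\tag{10}$$

For the cross term,

$$\langle J^+u^+,v^+\rangle-\langle J^+u,v\rangle=\frac1T\langle u,\nabla U(u)+w-WJv\rangle-\lambda\langle J^+u,v\rangle-\alpha\|J^+Jv^+\|^2.$$

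After multiplication by $\sigma\sqrt c=T\lambda$, this is at least

$$\begin{aligned}
&\lambda\Big[\mu\|u\|^2-\|u\|\big(\|w\|+\rho^{-2}\|Jv\|+\sqrt c\|v\|\big)-c\|v^+\|^2\Big]\\
&\qquad\ge\lambda\Big[\frac\mu2\|u\|^2-\frac3{2\mu}\big(\|w\|^2+\rho^{-4}\|Jv\|^2+c\|v\|^2\big)-c\|v^+\|^2\Big].
\end{aligned}$$

Subtract $\theta$ times this bound from (10). Using $3\theta/(2\mu\rho^4)=1/8$ and $\lambda\le\alpha$, we find

$$V(u^+,v^+)-V(u,v)\le-\frac{\theta\mu\lambda}2|(u,v)|^2-\frac\alpha8\|Jv\|^2+3\alpha\|w\|^2.$$

Now apply (9). ∎

The next lemma bounds the response to noise. Its constant does not depend on $\kappa$.

**Lemma 3.** *Let $\xi_n\in\mathbb R^T$ be determined by $i_0,\dots,i_n$, with $\mathbb E_n\xi_n=0$ and $\xi_n=0$ for all large $n$. Set $\tilde r_0=0$, $\tilde G_{-1}=0$, and*

$$\tilde G_n=(I-M)\tilde G_{n-1}+J^\top(\tilde r_n/T+\xi_n),\qquad \tilde r_{n+1}=\tilde r_n-\alpha J\tilde G_n.\tag{11}$$

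*Then*

$$\sum_{n\ge0}q^n\,\mathbb E\big[\|\tilde r_n\|^2+c\|\tilde G_n\|^2\big]\le36\,cT\sum_{n\ge0}q^n\,\mathbb E\|\xi_n\|^2.$$

*Proof.* Starting from $u_{-1}=0$ and $v_{-1}=0$, define

$$v_n=(I-M)v_{n-1}+J^\top u_{n-1}/T,\qquad u_n=u_{n-1}-\alpha Jv_n-c\,\xi_n.$$

Subtracting consecutive equations for $v_n$ and using $c=T\alpha$ shows that

$$\tilde r_n=Jv_n,\qquad \tilde G_n=(v_n-v_{n+1})/\alpha$$

solves (11). The sequence $(v_n)$ is predictable and lies in the range of $J^\top$. In particular, $\|v_n\|\le\|\tilde r_n\|/\sigma$.

The squared loss satisfies (A3) with the given $\mu$ and $L$. Let $\tilde V_n$ be the corresponding value of $V(u_n,v_n)$. Lemma 2 with $w=0$, together with $\mathbb E_n\xi_n=0$, gives

$$\mathbb E\tilde V_n\le(1-4\nu\lambda)\mathbb E\tilde V_{n-1}-\frac\alpha8\mathbb E\|\tilde r_{n-1}\|^2+\frac{c^2}2\mathbb E\|\xi_n\|^2.$$

Since $q(1-4\nu\lambda)<1$ and the noise eventually vanishes, all the series below converge. Summing with weights $q^n$ yields

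$$S_r:=\sum_nq^n\mathbb E\|\tilde r_n\|^2\le4cT\sum_nq^n\mathbb E\|\xi_n\|^2.\tag{12}$$

To bound $S_G:=\sum_nq^n\mathbb E\|\tilde G_n\|^2$, put $Z_n=\|v_n\|_M^2/(2\alpha)-\langle v_n,\tilde G_n\rangle$, so that $Z_{-1}=0$. From $v_{n-1}=v_n+\alpha\tilde G_{n-1}$ and (11),

$$\mathbb E[Z_n-Z_{n-1}]=\mathbb E\Big[\alpha\|\tilde G_{n-1}\|^2-\frac\alpha2\|\tilde G_{n-1}\|_M^2-\frac1T\|\tilde r_n\|^2\Big]\ge\mathbb E\Big[\frac\alpha2\|\tilde G_{n-1}\|^2-\frac1T\|\tilde r_n\|^2\Big].$$

On the other hand, summation by parts gives

$$\sum_nq^n\mathbb E[Z_n-Z_{n-1}]=(1-q)\sum_nq^n\mathbb EZ_n\le\lambda\sum_nq^n\mathbb E\big[\|v_n\|\|\tilde G_n\|\big]\le\frac1T\sqrt{cS_rS_G}.$$

Thus $\frac c2S_G\le S_r+\sqrt{cS_rS_G}\le2S_r+\frac c4S_G$, so $cS_G\le8S_r$. Combine this with (12). ∎

### A.2 Theorem

The following result allows the Jacobian to change arbitrarily at every step within the permitted distance.

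**Theorem 3.** *Let $r_n\in\mathbb R^T$ and $J_n\in\mathbb R^{T\times d}$ be predictable. Let $g_n$, $\Pi_n$, and $G_n$ be computed as in Algorithm 1, with $r_n,J_n$ in place of $r(x_n),J(x_n)$. Suppose that*

$$\|J_n-J\|\le c_0\sigma,\qquad r_{n+1}=r_n-\alpha JG_n+k_n,\qquad \|k_n\|\le c_0\sigma\alpha\|G_n\|.$$

*If $c_0$ is sufficiently small in terms of $\mu,L,\rho$, then*

$$\sum_{n\ge0}q^n\,\mathbb E\big[\|r_n\|^2+c\|G_n\|^2\big]\le\frac C\lambda\|r_0\|^2.$$

*Proof.* Fix $N$. For a sequence $(y_n)$, write $[\![y_n]\!]=\sum_{n=0}^Nq^n\mathbb E\|y_n\|^2$. We will bound the finite quantity

$$S=[\![r_n]\!]+c[\![G_n]\!].$$

**Step 1: the size of the noise.** The rows of $J_n$ have norms in $[\rho/2,2]$. Define $W_n$ from $J_n$ as $W$ is defined from $J$. Then $\|W_n-W\|\le Cc_0\sigma$. With the predictable vector

$$z_n=\nabla U(r_n)-W_nJ_nG_{n-1},$$

step 2 of Algorithm 1 reads

$$G_n=bG_{n-1}+z_{n,i_n}J_n^\top e_{i_n}.\tag{13}$$

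Identity (7) still holds. Since $qb^2\le1$, its weighted sum gives $b^2[\![\Pi_nG_{n-1}]\!]\le[\![g_n]\!]$. Moreover,

$$\mathbb E_n\|\Pi_nG_{n-1}\|^2\ge\frac{\|J_nG_{n-1}\|^2}{4T},\qquad \mathbb E_n\|g_n\|^2\le\frac{4L^2\|r_n\|^2}{T}.$$

Consequently,

$$[\![J_nG_{n-1}]\!]+[\![z_n]\!]\le CS.\tag{14}$$

**Step 2: the noise response.** Put $\xi_n=z_{n,i_n}e_{i_n}-z_n/T$ for $n\le N$, and $\xi_n=0$ afterward. Then $\mathbb E_n\xi_n=0$ and $\mathbb E_n\|\xi_n\|^2\le\|z_n\|^2/T$. By Lemma 3 and (14), the solution of (11) satisfies

$$[\![\tilde r_n]\!]+c[\![\tilde G_n]\!]\le CcS.\tag{15}$$

**Step 3: the equation for the remainder.** Let $\hat r_n=r_n-\tilde r_n$ and $\hat G_n=G_n-\tilde G_n$. Subtracting (11) from (13) and from the equation for $r_{n+1}$ gives, for $n\le N$,

$$\hat G_n=(I-M)\hat G_{n-1}+\frac1TJ^\top\big(\nabla U(\hat r_n)+w_n\big)+\eta_n,\qquad \hat r_{n+1}=\hat r_n-\alpha J\hat G_n+k_n,$$

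where

$$\begin{aligned}
\eta_n&=z_{n,i_n}(J_n-J)^\top e_{i_n},\\
w_n&=\nabla U(r_n)-\nabla U(\hat r_n)-\tilde r_n-(W_nJ_n-WJ)G_{n-1}.
\end{aligned}$$

The vector $w_n$ is predictable. The definition of $\omega$ and the identity $W_nJ_n-WJ=(W_n-W)J_n+W(J_n-J)$ give

$$\|w_n\|\le\omega\|\tilde r_n\|+Cc_0\sigma\big(\|J_nG_{n-1}\|+\|G_{n-1}\|\big).$$

By (6), $\alpha c\,\omega^2\le c_0\lambda$ and $\alpha\sigma^2\le\lambda c$. Hence (14) and (15) imply

$$\alpha[\![w_n]\!]\le Cc_0\lambda S.\tag{16}$$

**Step 4: the energy of the remainder.** Apply the map of Lemma 2 to $(u,v,w)=(\hat r_n,\hat G_{n-1},w_n)$, and call the result $y_n=(u^+,v^+)$. This pair is predictable, and

$$(\hat r_{n+1},\hat G_n)=y_n+\Delta_n,\qquad \Delta_n=(k_n-\alpha J\eta_n,\ \eta_n).$$

Since $\|J\|\le\sqrt T$, we have $\alpha\|J\|\le\sqrt c$. The hypotheses and (6) also give

$$\|k_n\|\le c_0\lambda\sqrt c\|G_n\|,\qquad \sqrt c\,\|\mathbb E_n\eta_n\|\le c_0\lambda\|z_n\|,\qquad c\,\mathbb E_n\|\eta_n\|^2\le c_0^2\lambda\|z_n\|^2.$$

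With $Y_n^2=\|z_n\|^2+c\,\mathbb E_n\|G_n\|^2$, it follows that

$$|\mathbb E_n\Delta_n|\le3c_0\lambda Y_n,\qquad \mathbb E_n|\Delta_n|^2\le5c_0^2\lambda Y_n^2.$$

The derivative of $V$ vanishes at zero and is $C$-Lipschitz with respect to the norm $|\cdot|$. Therefore, by (9),

$$\mathbb E_nV(y_n+\Delta_n)\le V(y_n)+C|y_n||\mathbb E_n\Delta_n|+C\,\mathbb E_n|\Delta_n|^2\le(1+c_0\lambda)V(y_n)+Cc_0\lambda Y_n^2.$$

Write $V_n=V(\hat r_n,\hat G_{n-1})$. Lemma 2 and $c_0\le\nu$ now give

$$\mathbb EV_{n+1}\le(1-3\nu\lambda)\mathbb EV_n+6\alpha\,\mathbb E\|w_n\|^2+Cc_0\lambda\,\mathbb EY_n^2.$$

Multiply by $q^{n+1}$ and sum over $0\le n\le N$. Since $q(1-3\nu\lambda)\le1-2\nu\lambda$, (14) and (16) yield

$$2\nu\lambda\sum_{n=0}^{N+1}q^n\mathbb EV_n\le V_0+Cc_0\lambda S.$$

By (9),

$$[\![\hat r_n]\!]+c[\![\hat G_n]\!]\le C\|r_0\|^2/\lambda+Cc_0S.\tag{17}$$

**Step 5: conclusion.** Inequalities (15) and (17), with $c\le c_0$, give $S\le C\|r_0\|^2/\lambda+Cc_0S$. Choose $c_0$ so that $Cc_0\le1/2$, and let $N\to\infty$. ∎

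### A.3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* By (7), $\|G_n\|^2\le B^2/(1-b^2)$. Define

$$\psi(x)=(M(x)^{-1}-I)\nabla f(x).$$

Since $\|M(x)^{-1}-I\|\le1/m_b$, this function is bounded by $B/m_b$ and has Lipschitz constant at most $L_f/m_b+BL_Q/m_b^2$.

Put $\Phi_n=f(x_n)-\alpha_n\langle\psi(x_n),G_{n-1}\rangle$. The descent lemma and these bounds give

$$\Phi_{n+1}\le f(x_n)-\alpha_n\langle M(x_n)^{-1}\nabla f(x_n),G_n\rangle+C_1(\alpha_n-\alpha_{n+1})+C_2\alpha_n^2.$$

By (8), the conditional expectation of the inner product equals

$$\|\nabla f(x_n)\|^2_{M(x_n)^{-1}}+\langle\psi(x_n),G_{n-1}\rangle.$$

Hence

$$\mathbb E_n\Phi_{n+1}\le\Phi_n-\alpha_n\|\nabla f(x_n)\|^2_{M(x_n)^{-1}}+C_1(\alpha_n-\alpha_{n+1})+C_2\alpha_n^2.$$

Take expectations and sum, using $\Phi_0=f(x_0)$ and $\Phi_N\ge f^\star-C_1\alpha_N$. ∎

*Proof of Theorem 2.* Define an auxiliary run as follows. Until the iterates leave the ball of radius $R$, use $r_n=r(x_n)$ and $J_n=J(x_n)$. From the first index outside the ball onward, use $r_n=r_{n-1}-\alpha JG_{n-1}$ and $J_n=J$. By stability, this run satisfies the hypotheses of Theorem 3.

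Markov's inequality shows that, with probability at least $1-p$,

$$\sum_nq^n\big(\|r_n\|^2+c\|G_n\|^2\big)\le\frac{C\|r_0\|^2}{p\lambda}.$$

On this event, the Cauchy–Schwarz inequality and (6) give

$$\sum_n\alpha\|G_n\|\le\alpha\Big(\frac2{\nu\lambda}\Big)^{1/2}\Big(\frac{C\|r_0\|^2}{pc\lambda}\Big)^{1/2}\le\frac{C\|r_0\|}{\sigma\sqrt p}.$$

Take the constant in $R$ at least as large as this one. Then the run never leaves the ball, so it coincides with Algorithm 1. Its path has finite length and $r(x_n)\to0$, so it converges to a global minimizer.

Inequality (4) follows from $\frac\mu{2T}\|r\|^2\le f\le\frac L{2T}\|r\|^2$. For a linear model, Theorem 3 applies directly and gives the bound in expectation. ∎

### A.4 Proofs of Propositions 1–3

*Proof of Proposition 1.* Put $\tau=1-\sqrt2\sigma$. On $\mathbb R^T$, with coordinates $x^{(i)}$, define

$$\sqrt2\,r_1(x)=x^{(1)}-1,\qquad \sqrt2\,r_i(x)=x^{(i)}-\tau x^{(i-1)}\quad(i\ge2).$$

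The row norms lie in $[1/\sqrt2,1]$, and the smallest singular value is at least $(1-\tau)/\sqrt2=\sigma$.

Suppose that all current vectors are supported on the first $k$ coordinates. A sample $i\le k$ preserves this support. A sample $i\ge k+2$ has zero gradient, and its projection annihilates all current vectors. The support can therefore grow only when $i_n=k+1$, and then only by one coordinate. By Markov's inequality, with probability at least $1/2$, the points $x_0,\dots,x_N$ are supported on the first $k=\lfloor2N/T\rfloor<T$ coordinates.

For any such point, telescoping gives $\sqrt2\sum_{i=1}^{k+1}\tau^{k+1-i}r_i(x)=-\tau^k$. By the Cauchy–Schwarz inequality,

$$f(x)/f(0)=2\|r(x)\|^2\ge(1-\tau^2)\tau^{2k}.$$

Finally, $1-\tau^2\ge\sigma$ and $\tau\ge e^{-2\sigma}$ for $\sigma\le1/4$. ∎

*Proof of Proposition 2.* Let $r_i(x)=\langle a_i,x\rangle$ on $\mathbb R^T$, where

$$a_{1,2}=\sqrt{1-\tfrac1{2\kappa}}\;e_1\pm\sqrt{\tfrac1{2\kappa}}\;e_2,\qquad a_i=e_i\quad(i\ge3).$$

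Then $J^\top J=\mathrm{diag}(2-1/\kappa,1/\kappa,1,\dots,1)$. Start from $x_0=(1,\dots,1)$. We may assume that the limit superior is below one, so that $\mathbb E\|x_n\|^2$ decays geometrically. Put

$$s=\alpha(1-\beta)(1+\gamma),\qquad D=(1-\beta)(1+\delta).$$

*Stability forces $s\le32D$.* Let $y_n$ be the third coordinate of $x_n$, let $v_n=y_{n+1}-y_n$, and set $v_{-1}=v_{-2}=0$. With $\chi_n$ the indicator of $i_n=3$,

$$v_n+(\delta-\beta)v_{n-1}-\beta\delta v_{n-2}=-s\chi_ny_n.\tag{18}$$

Write $A_j=\sum_n\mathbb E[v_nv_{n-j}]$ and $X=T^{-1}\sum_n\mathbb Ey_n^2>0$. Multiply (18) by $v_n+v_{n-1}$, and separately by $y_n$. Summing and taking expectations gives

$$D(A_0+A_1)+\beta\delta(A_0-A_2)=s/T+s^2(1-1/T)X,\tag{19}$$

$$sX=\frac D2+\frac{(1-\delta)(1+\beta)}2A_0+\beta\delta(A_0+A_1).\tag{20}$$

For complex $t$ with $|t|=1$, we have $\beta|1-t|^2\le|1-\beta t|^2$ and $\delta|1+t|^2\le|1+\delta t|^2$. Parseval's identity and (18) therefore give

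$$\beta\delta(A_0-A_2)=\frac{\beta\delta}2\sum_n\mathbb E(v_n-v_{n-2})^2\le\frac{s^2X}2.$$

Since $T\ge4$, (19) implies $D(A_0+A_1)\ge s^2X/4$. Since $|A_1|\le A_0$ and $\delta\le1/2$, (20) implies $A_0+A_1\le8sX$. Thus $s\le32D$.

*The second coordinate is then slow.* Put $\vartheta=1/(T\kappa)$. We may assume $192\vartheta<1$. The means $\mathbb Ex_n^{(2)}$ have generating function

$$\frac{(1-\beta t)(1+\delta t)}{(1-t)(1-\beta t)(1+\delta t)+s\vartheta t}.$$

The numerator and denominator have no common zero. The poles are the reciprocals of the nonzero roots of

$$F(z)=(z-1)(z-\beta)(z+\delta)+s\vartheta z^2.$$

The three roots $z_j$ satisfy

$$\sum_j\frac1{1-z_j}=\frac{F'(1)}{F(1)}\ge\frac D{s\vartheta}\ge\frac1{32\vartheta}.$$

Some root therefore has $|1-z_j|\le96\vartheta$, and so $\limsup_n|\mathbb Ex_n^{(2)}|^{1/n}\ge1-96\vartheta$. The claim follows from $\mathbb Ef(x_n)\ge\frac\vartheta2(\mathbb Ex_n^{(2)})^2$. ∎

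*Proof of Proposition 3.* We verify the hypotheses of Theorem 2 by the standard count of activation changes (Zhang et al., 2019). The diagonal entries of $K$ equal $1/2$, so $\Lambda\le1/2$. Independence gives

$$\mathbb E\|J_0J_0^\top-K\|_F^2\le T^2/m,\qquad \mathbb E\|r(x_0)\|^2\le2T.$$

Outside an event of probability $2p$, we thus have $\|J_0J_0^\top-K\|\le\Lambda/2$ and $\|r(x_0)\|^2\le2T/p$. Then (A4) holds with $\rho=1/2$ and $\kappa\le2/\Lambda$. It suffices to prove stability for the deterministic radius given by $R^2=CT/(p^2\Lambda)$.

Let $N_t$ be the number of pairs $(i,k)$ with $|\langle w_k^0,\zeta_i\rangle|\le t$. Since $\mathbb EN_t\le Tmt$, we have $N_t\le Tmt/p$ with probability at least $1-p$. At any point of the ball, at most $R^2/t^2$ weight vectors have moved by more than $t$. Each changed activation contributes $1/m$ to $\|J(x)-J_0\|_F^2$. With $t=(pR^2/m)^{1/3}$ and $C'$ sufficiently large,

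$$\|J(x)-J_0\|_F^2\le T\Big(\frac tp+\frac{R^2}{mt^2}\Big)=2T\Big(\frac{R^2}{p^2m}\Big)^{1/3}\le c_0^2\sigma^2.$$

The map $r(x)-J_0x$ is Lipschitz and has derivative $J(x)-J_0$ almost everywhere. It is therefore $c_0\sigma$-Lipschitz on the ball. Apply Theorem 2 with $\mu=L=1$ and $\omega=0$. ∎

## References

- Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 18, 2018.
- A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
- J. van den Brand, B. Peng, Z. Song, and O. Weinstein. Training (overparametrized) neural networks in near-linear time. *ITCS*, 2021.
- W. Cheng. A two-term PRP-based descent method. *Numer. Funct. Anal. Optim.*, 28:1217–1230, 2007.
- S. Du, X. Zhai, B. Póczos, and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.
- G. Goldshlager, N. Abrahamsen, and L. Lin. A Kaczmarz-inspired approach to accelerate the optimization of neural network wavefunctions. *J. Comput. Phys.*, 2024.
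- G. Goldshlager, J. Hu, and L. Lin. A sketch-and-project analysis of subsampled natural gradient algorithms. arXiv:2508.21022, 2025.
- P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.
- R. Kidambi, P. Netrapalli, P. Jain, and S. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. *ICLR*, 2018.
- G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Math. Program.*, 171, 2018.
- Y. T. Lee and A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. *FOCS*, 2013.
- J. Liu and S. Wright. An accelerated randomized Kaczmarz algorithm. *Math. Comp.*, 85, 2016.
- Y. Ollivier. True asymptotic natural gradient optimization. arXiv:1712.08449, 2017.
- S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? *ICML*, 2019.
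- N. Sato, K. Izumi, and H. Iiduka. Scaled conjugate gradient method for nonconvex optimization in deep neural networks. *JMLR*, 25(395):1–37, 2024.
- Z. Song and X. Yang. Quadratic suffices for over-parametrization via matrix Chernoff bound. arXiv:1906.03593, 2019.
- T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 15, 2009.
- J.-K. Wang, C.-H. Lin, and J. Abernethy. A modular analysis of provable acceleration via Polyak's momentum: Training a wide ReLU network and a deep linear network. *ICML*, 2021.
- G. Zhang, J. Martens, and R. Grosse. Fast convergence of natural gradient descent for overparameterized neural networks. *NeurIPS*, 2019.
- L. Zhang, W. Zhou, and D. Li. Global convergence of a modified Fletcher–Reeves conjugate gradient method with Armijo-type line search. *Numer. Math.*, 104:561–572, 2006.
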